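# THE LIMITS OF ROBUST FITTING FOR OVERDISPERSED BINOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator (MLE) for the binomial$(m,\pi)$ model remains consistent for the mean success probability when that probability varies between observations. We ask how far its robustness can be improved without losing this property when the variation is confined to an interval of length $2\delta$. For every $m$ and $0<\delta\le\min(\pi,1-\pi)$, its maximum gross error bias cannot be reduced at all below an explicit level of contamination. For fixed $\pi$ and contamination $\gamma\le1/4$, we bound the smallest maximum bias above and below in terms of the solution $K$ of $(m\delta^2/K)^{K/2}=\gamma$. The bounds agree to first order when $m$, $K$ and $K/(m\delta^2)$ tend to infinity and $\delta\to0$. In this limit, one estimator, which uses $\delta$ but not $\gamma$, is optimal against gross errors, truncation and total variation contamination. We deduce that, for unit variance normal location mixtures whose mixing distributions have supports of bounded diameter, the minimax gross error bias for the mean is $(2+o(1))\gamma\{\log(1/\gamma)/\log\log(1/\gamma)\}^{1/2}$ as $\gamma\to0$.

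*AMS subject classifications.* Primary 62F35; secondary 41A17.

*Key words and phrases.* Binomial mixture, contamination, Krawtchouk polynomial, minimax bias, overdispersion, restricted range inequality, truncation.

## 1. Introduction

Let $Y_1,\ldots,Y_n$ be independent counts of successes in a known number $m$ of trials, and let $p_u$ be the binomial$(m,u)$ probability function. If the success probability varies from count to count according to a distribution $G$, the counts are overdispersed and have probability function

$$p_G(k)=\int\binom mk u^k(1-u)^{m-k}\,dG(u),\qquad k=0,\ldots,m.$$

The parameter of interest is the mean $\pi$ of $G$. The binomial MLE $\bar Y/m$ estimates it consistently whatever $G$ may be.

Ruckstuhl and Welsh [16] showed that the robustness of the MLE can be improved when $m>1$, though not when $m=1$, and introduced $E$-estimators for the purpose. Optimal robustness in discrete models has been studied by Hampel [5], He and Simpson [6] and Maronna and Yohai [13]. Welz [18] treats general categorical models, and Cho, Luo and Gao [2] give minimax rates for the contaminated binomial. The available gain is large. For fixed $\pi$, a small fraction $\gamma$ of gross errors can bias the MLE by order $\gamma$, while the best estimators have bias of order $\gamma m^{-1/2}$. In all of this work, however, the estimators are calibrated at an exact parametric model.

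It is pointed out in Section 2 of [16] that overdispersion is a form of contamination which causes the MLE no bias. We determine how much of the gain survives if an estimator has to keep this property, even just for distributions $G$ carried by intervals of length $2\delta$. For $0<\delta\le1/2$ and $0<\gamma<1$, define $K=K(\gamma)>m\delta^2$ and $\kappa=\kappa(\gamma)$ by

$$\left(\frac{m\delta^2}{K}\right)^{K/2}=\gamma,\qquad \kappa=\min(K/m,1).\tag{1.1}$$

For fixed $\pi$, $\gamma\le 1/4$ and $K$ large enough, the smallest maximum bias is of order $\gamma\kappa^{1/2}$. We find the exact constant when

$$m\to\infty,\qquad K\to\infty,\qquad K/(m\delta^2)\to\infty,\qquad\delta\to0.\tag{1.2}$$

At $\pi=1/2$, for instance, the bias of the MLE can then be multiplied by $\{\kappa(2-\kappa)\}^{1/2}$ and by no smaller factor.

In Section 2 we define the contamination models and show that the MLE is exactly optimal for small $\gamma$. We construct a new estimator in Section 3 and relate our work to other approaches in Section 4. The matching bounds are stated in Section 5 and proved in the Appendix.

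## 2. Maximum likelihood estimation and overdispersion

For functions on $\{0,\ldots,m\}$, write $\langle v,g\rangle=\sum_kv(k)g(k)$, $\|g\|=\sum_k|g(k)|$ and $x(k)=k/m$. We regard an estimator as a functional $T$ evaluated at the relative frequencies $f_n$, so the MLE is $f\mapsto\langle x,f\rangle$. For a signed measure $\nu$ on $[0,1]$, let $\|\nu\|$ be its total variation norm, and put

$$p_\nu=\int p_u\,d\nu(u),\qquad\mu(\nu)=\int u\,d\nu(u)=\langle x,p_\nu\rangle.$$

Let $\mathcal G_\delta$ be the set of distributions on $[0,1]$ whose support has diameter at most $2\delta$. We call $T$ *$\delta$-consistent* if

$$T(p_G)=\mu(G)\qquad\text{for all }G\in\mathcal G_\delta.$$

No smoothness of $T$ is assumed. The MLE is $\delta$-consistent for every $\delta$.

We consider three ways in which the probability function $f$ of the data may depart from $p_G$. With $q$ an arbitrary probability function, they are

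1. *gross errors:* $f=(1-\gamma)p_G+\gamma q$;
2. *truncation:* $p_G=(1-\gamma)f+\gamma q$;
3. *total variation:* $\|f-p_G\|\le2\gamma$.

The second model allows classes to be removed wholly or in part, up to a total probability of $\gamma$. The third contains the other two. The maximum bias in model $i$ is

$$B_i(T;\pi,\gamma)=\sup|T(f)-\pi|,$$

where the supremum is over all $G\in\mathcal G_\delta$ with $\mu(G)=\pi$ and all $f$ which the model permits. For the MLE, $B_1=\gamma\max(\pi,1-\pi)$.

When $m=1$ every distribution is binomial, and this is why the MLE cannot be improved. For general $m$, the set $\{p_G:G\in\mathcal G_\delta\}$ has interior points in the simplex, by the classical theory of moment spaces [9]. Sufficiently small contamination can therefore be indistinguishable from overdispersion. Our first result makes this quantitative. Let $\mathcal C_m$ be the Chebyshev polynomial of degree $m$.

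**THEOREM 1.** *Suppose that $m\ge1$, $0<\delta\le\min(\pi,1-\pi)$, $0<\gamma<1$ and*

$$\gamma\,\mathcal C_m\{\max(\pi,1-\pi)/\delta\}\le1.\tag{2.1}$$

*Then $B_1(T;\pi,\gamma)\ge\gamma\max(\pi,1-\pi)$ for every $\delta$-consistent $T$. Thus the MLE minimizes $B_1$ among $\delta$-consistent estimators.*

For example, when $m=3$, $\pi=1/2$ and $\delta=1/4$, the MLE is optimal for all $\gamma\le1/26$. In general the threshold in (2.1) lies between $(\delta/2)^m$ and $(2\delta)^m$. The rest of the paper deals with larger $\gamma$.

## 3. The $O$-estimator

Put $\sigma=\{\pi(1-\pi)\}^{1/2}$ and $\beta=1-2\pi$. Let $\phi_0,\ldots,\phi_m$ be the Krawtchouk polynomials, orthonormal under $p_\pi$. Their generating function and recurrence relation are

$$\frac{p_u(k)}{p_\pi(k)}=\sum_{j=0}^m\binom mj^{1/2}\left(\frac{u-\pi}{\sigma}\right)^j\phi_j(k),\tag{3.1}$$

$$(k-m\pi)\phi_j=\sigma\sqrt{(j+1)(m-j)}\,\phi_{j+1}+\beta j\phi_j+\sigma\sqrt{j(m-j+1)}\,\phi_{j-1}.\tag{3.2}$$

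By (3.1), overdispersion moves the $j$th coefficient by roughly $(m\delta^2/j)^{j/2}$. We therefore expect it to be able to imitate a contamination $\gamma q$ when $q/p_\pi$ is a polynomial of degree below $K$. A $\delta$-consistent estimator has to follow the MLE on the range where such $q$ can put their mass, but it can limit the influence of observations outside that range.

The relevant range turns out to be $[a,b]=[c-r,c+r]$, where, for $\pi,\kappa\in[0,1]$,

$$c=(1-\kappa)\pi+\frac\kappa2,\qquad r=\begin{cases}\{\pi(1-\pi)\kappa(2-\kappa)\}^{1/2},&\text{if }\kappa\le2\min(\pi,1-\pi),\\ \min(c,1-c),&\text{otherwise.}\end{cases}\tag{3.3}$$

We write $a(\pi,\kappa)$ and $b(\pi,\kappa)$ when the arguments matter. With $\rho=1-\kappa$, we have

$$2c=1-\rho\beta,\qquad2r=\inf_{\lambda>0}U(\lambda),\qquad U(\lambda)=\sqrt{1+\lambda^2}-\rho\sqrt{\beta^2+\lambda^2}.\tag{3.4}$$

Indeed, for $\kappa>0$, differentiation shows that $U$ is smallest at $\lambda^2=(\rho^2-\beta^2)_+/(1-\rho^2)$, a value less than $1/\kappa$.

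Since $\sqrt{\beta^2+\lambda^2}\pm\beta\ge0$, (3.4) shows that $[a,b]$ increases with $\kappa$, from $\{\pi\}$ to $[0,1]$. It also shows that $c$ and $r$ are 1-Lipschitz in $\pi$. Differentiating (3.3) shows that they are 1-Lipschitz in $\sqrt\kappa$. Hence

$$|b(\pi,\kappa)-b(\pi',\kappa')|\le2|\pi-\pi'|+2|\sqrt\kappa-\sqrt{\kappa'}|,\tag{3.5}$$

and the same holds for $a$. Finally, $\sigma\sqrt\kappa\le r\le\sqrt\kappa$, where on the second branch the lower bound follows from $(1-\rho|\beta|)^2\ge(1-\rho^2)(1-\beta^2)$.

Define the clipping function

$$\psi_{\pi,\kappa}(k)=\max[a(\pi,\kappa),\min\{k/m,b(\pi,\kappa)\}].$$

Given $f$, let $\hat G$ be any minimizer of $\|f-p_G\|$ over the weakly compact set $\mathcal G_\delta$. Put $\tilde\pi=\mu(\hat G)$ and $\hat\gamma=\|f-p_{\hat G}\|/2$. With the convention $\kappa(0)=1$, the *$O$-estimator* (for overdispersion) is

$$T_O(f)=\tilde\pi+\langle\psi_{\tilde\pi,\kappa(\hat\gamma)},\,f-p_{\hat G}\rangle.\tag{3.6}$$

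In words, we take a Winsorized mean and add back the amount which Winsorizing removes from the fitted mixture. The worse the mixture fits, the more heavily we Winsorize. The estimator is $\delta$-consistent, and it equals the MLE whenever $\hat\gamma\le\delta^m$.

## 4. Relationship to earlier work

### 4.1. *Clipping and minimum distance estimators*

The function $\psi$ is Huber's [7], and (3.6) resembles a one-step form of Hampel's binomial $M$-estimator [5]. The differences are that the consistency correction comes from a fitted mixture and that the clipping points depend on the lack of fit. The preliminary fit is a minimum distance functional in the sense of Donoho and Liu [3].

As in [3] and [6], our lower bounds come from pairs of distributions which contamination makes indistinguishable. That theory reduces minimax bias to a modulus of continuity. The work here lies in evaluating the modulus for mixtures and in attaining it without knowing $\gamma$.

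### 4.2. *Contaminated mixtures*

The closest model is that of Qiao and Valiant [15]. In its binary case, the success probabilities of the uncontaminated counts lie within $\delta$ of a target value. They fit narrow binomial mixtures in total variation and obtain the optimal error, of order $\delta+\gamma m^{-1/2}$. Their target is not identified, so this error does not vanish with $\gamma$.

For the identified target $\mu(G)$, the usual trimming argument based on tail probabilities (see [12]) gives bias of order $\gamma\{\delta^2+L/m\}^{1/2}$, where $L=\log(1/\gamma)$. It follows from (1.1) that

$$K\asymp m\delta^2+\frac{L}{\log\{e+L/(m\delta^2)\}}.$$

Our results thus show that the trimming bound is not of the optimal order under (1.2).

The closest method is that of Jung and Gao [8], who compare total variation and Hellinger distances between normal mixtures and apply the comparison to robust density estimation. They also combine a truncated orthogonal expansion, a restricted range inequality and moment matching, and the degree $2L/\log L$ appears in their proof. Their bounds have the form $\gamma^{1-\Theta(1/\log L)}$, a scale on which powers of $L$ are invisible. For the mean we need the exact range, and we need extremal perturbations which are themselves probability functions. Related expansions of narrow mixtures appear in [1], and moment matching for binomial mixtures is used in [17].

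### 4.3. *Weighted polynomials*

The use of potential theory to locate the range of a weighted polynomial goes back to Mhaskar and Saff [14]; for polynomials with a prescribed multiple zero, see [10]. The first branch of (3.3) is the known asymptotic range of the zeros of the Krawtchouk polynomial of degree $\kappa m/2$ (see [4]). On the second branch, one end of $[a,b]$ lies beyond those zeros. We reach it by fixing the outcomes of some of the trials.

## 5. Optimality of the $O$-estimator

### 5.1. *Maximum bias*

We begin with a restricted range inequality for the binomial weight.

**LEMMA 1.** *There is an absolute constant $C_0$ such that, if $0<\pi<1$, $1\le N\le m$ is an integer and $g/p_\pi$ is a real polynomial of degree at most $N$, then*

$$|\langle x-\psi_{\pi,N/m},g\rangle|\le C_0\,m^{-1/2}N^{-1/6}\|g\|.$$

From now on $\pi\in(0,1)$ is fixed, and $C$ denotes constants which depend only on $\pi$. With $K$ and $\kappa$ given by (1.1), put

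$$\ell=\log\frac K{m\delta^2},\qquad\Delta=m^{-1/2}+\delta+\frac{\sqrt\kappa}{1+\ell}.$$

Note that $\gamma=e^{-K\ell/2}$ and that $\Delta=o(\sqrt\kappa)$ under (1.2). In the next three results, $m\ge1$, $0<\delta\le1/2$ and $0<\gamma\le1/4$ are arbitrary.

**LEMMA 2.** *If $G\in\mathcal G_\delta$, $\mu(G)=\pi$ and $\|f-p_G\|\le2\gamma$, then*

$$|T_O(f)-\pi-\langle\psi_{\pi,\kappa},f-p_G\rangle|\le C\gamma\Delta.$$

The next lemma shows that overdispersion can imitate contamination at either end of $[a,b]$.

**LEMMA 3.** *There is an $\eta>0$, depending only on $\pi$, with the following property. If $\Delta\le\eta\sqrt\kappa$, there are signed measures $\nu_+$ and $\nu_-$ on $[\pi-\delta,\pi+\delta]\subset(0,1)$ such that $p_{\nu_+}$ and $p_{\nu_-}$ are probability functions and*

$$\|\nu_\pm\|\le\frac1{8\gamma},\qquad|\mu(\nu_+)-b|+|\mu(\nu_-)-a|\le C\Delta.$$

To state the main result, define

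$$R_1=R_2=\max(b-\pi,\pi-a),\qquad R_3=b-a.$$

All three lie between $\sigma\sqrt\kappa$ and $2\sqrt\kappa$. For $\pi\le1/2$,

$$R_1(\pi,\kappa)=\begin{cases}(1-2\pi)\kappa/2+\{\pi(1-\pi)\kappa(2-\kappa)\}^{1/2},&\text{if }\kappa\le2\pi,\\ \pi+(1-2\pi)\kappa,&\text{if }\kappa\ge2\pi.\end{cases}$$

The graph is an arc of an ellipse followed by a straight line. It ends at $1-\pi$, the gross error sensitivity of the MLE.

**THEOREM 2.** *For each $0<\pi<1$ there is a constant $C$ such that the following hold for all $m\ge1$, $0<\delta\le1/2$ and $0<\gamma\le1/4$.*

(i) *Every $\delta$-consistent $T$ satisfies*

$$B_i(T;\pi,\gamma)\ge\gamma(R_i-C\Delta),\qquad i=1,2,3.$$

(ii) *The $O$-estimator satisfies*

$$B_i(T_O;\pi,\gamma)\le\gamma(R_i+C\Delta),\qquad i=1,2,3.$$

(iii) *Every $T$, whether $\delta$-consistent or not, satisfies*

$$\sup_{|\pi'-\pi|\le\gamma}B_1(T;\pi',\gamma)\ge\gamma(r-C\Delta).$$

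### 5.2. *Limiting forms*

Let $B^*$ be the infimum of $B_1(T;\pi,\gamma)$ over $\delta$-consistent $T$.

**COROLLARY 1.** *Fix $0<\pi<1$, and let $0<\delta\le1/2$ and $0<\gamma\le1/4$.*

(i) *There is a $K_0$, depending only on $\pi$, such that $\gamma\sqrt\kappa/C\le B^*\le C\gamma\sqrt\kappa$ whenever $K\ge K_0$.*

(ii) *If $m\to\infty$, $\delta\to0$ and $\gamma=\delta^{tm}$ for a fixed $t>0$, then $B^*/\gamma\to R_1\{\pi,\min(t,1)\}$.*

(iii) *If $m\delta^2$ is bounded away from zero and infinity, $\gamma\to0$ and $\log(1/\gamma)=O(m)$, then*

$$B^*\sim2\gamma\left\{\frac{\pi(1-\pi)}m\cdot\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\right\}^{1/2}.$$

Part (iii) is the case in which overdispersion inflates the variance by a bounded factor. Because Theorem 2 is uniform in $m$, it also settles the corresponding normal problem.

**COROLLARY 2.** *Fix $M>0$. Let $G$ range over the distributions on the real line whose support has diameter at most $2M$, $Q$ over all distributions and $T$ over all functionals. Then, as $\gamma\to0$,*

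$$\inf_T\sup_{G,Q}\big|T\{(1-\gamma)\,G*N(0,1)+\gamma Q\}-\mu(G)\big|\sim2\gamma\left\{\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\right\}^{1/2}.$$

This rate lies strictly between the rate $\gamma$ for a single normal distribution [7] and the rate $\gamma\{\log(1/\gamma)\}^{1/2}$ for sub-Gaussian distributions. The constant does not depend on $M$.

**REMARK 1.** Exact consistency is not the source of the loss. Since $R_1/2\le r\le R_1$, Theorem 2(iii) shows that, under (1.2), abandoning it can at best halve the local maximum gross error bias. There is no first order gain when $\pi=1/2$ or $\kappa\to0$.

**REMARK 2.** In Theorems 1 and 2(i), the least favourable $f$ is itself of the form $p_{G'}$ with $G'\in\mathcal G_\delta$. The bounds therefore apply to the limit of any sequence of estimators which is consistent on this model, including sequences with tuning constants depending on $n$. The uncontaminated distribution in these examples is overdispersed. We make no claim about bias at the exact binomial alone.

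**REMARK 3.** An $E$-estimator has to be tuned either for gross errors or for truncation [16]. Under (1.2), the $O$-estimator is first order optimal among $\delta$-consistent estimators for both, with one choice of tuning.

**REMARK 4.** For fixed $m$ and data from $p_G$ with $G\in\mathcal G_\delta$, we have $\hat\gamma\to0$, so almost surely $T_O(f_n)$ equals the MLE for all large $n$. At the binomial model it is thus asymptotically Gaussian and fully efficient, and it has the influence function of the MLE. As with minimum disparity estimators [11], the influence function conceals its robustness. Lemma 2 supplies a substitute, $\psi_{\pi,\kappa(\gamma)}$, which depends on the level of contamination.

**REMARK 5.** We do not need $T_O$ to be continuous. If $\gamma<1/4$, apply Lemma 2 to $f_n$ at level $\gamma'>\gamma$ and let $\gamma'\downarrow\gamma$. This shows that the bounds in Theorem 2(ii) hold almost surely for $\limsup_n|T_O(f_n)-\pi|$.

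## 6. Discussion

At the exact binomial model, the dividing line for improving on the MLE falls between $m=1$ and $m>1$. Once consistency under overdispersion is required, the relevant comparison is between $m$ and $K$, the number of moments through which overdispersion can imitate the contamination. However small $\delta>0$ may be, $K$ eventually exceeds $m$ as $\gamma$ decreases, and the MLE becomes optimal. Among $\delta$-consistent estimators, a reduction in maximum gross error bias is therefore possible only at positive levels of contamination, and not infinitesimally.

Some questions remain. We obtain the order of the bias, but not the constant, when $K$ is large and $K/(m\delta^2)$ stays bounded. Our constants are not uniform as $\pi$ approaches zero or one. Finally, the relative error $\Delta/\sqrt\kappa$ decreases slowly, so the clipping points (3.3) may need adjustment for use with small $m$.

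## APPENDIX

### A. Proof of Theorem 1

By symmetry, take $\pi\le1/2$, and put $t=\mathcal C_m\{(1-\pi)/\delta\}$. Let $u_0>\cdots>u_m$ be the points of $[\pi-\delta,\pi+\delta]$ at which $\mathcal C_m\{(u_j-\pi)/\delta\}=(-1)^j$, and let $l_j$ be the associated Lagrange polynomials.

Let $\nu$ put mass $l_j(1)$ at $u_j$. Then $\int P\,d\nu=P(1)$ for all polynomials $P$ of degree at most $m$. In particular, $\nu$ has total mass one and $p_\nu=p_1$, the point mass at $m$. Since $u_0\le1$, we have $(-1)^jl_j(1)\ge0$. It follows that $\|\nu\|=t$ and that the negative part $\nu^-$ has mass $(t-1)/2$.

Adding $\nu^-$ to its reflection about $\pi$ shows that there is a distribution $G$ on $[\pi-\delta,\pi+\delta]$, symmetric about $\pi$, with $(t-1)G\ge\nu^-$. By (2.1), $1-\gamma\ge\gamma(t-1)$, so $G'=(1-\gamma)G+\gamma\nu$ belongs to $\mathcal G_\delta$. Hence

$$T\{(1-\gamma)p_G+\gamma p_1\}=\mu(G')=\pi+\gamma(1-\pi).\qquad\square$$

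### B. Proof of Lemma 1

In this proof $\kappa=N/m$, $\rho=1-\kappa$ and all constants are absolute. Assume that $\|g\|=1$. We have $x-\psi_{\pi,\kappa}=(x-b)_+-(a-x)_+$, and the reflection $(k,\pi)\mapsto(m-k,1-\pi)$ interchanges the two positive parts. It is therefore enough to prove, for every $\pi$, that

$$\sum_k(k-mb)_+\,g(k)=O(m^{1/2}N^{-1/6}).\tag{B.1}$$

Let $h(z)=\sum_kg(k)z^k$, so that $|h|\le1$ on the unit circle. If $g=p_\pi P$, then $h(z)=P(z\,d/dz)(1-\pi+\pi z)^m$. Thus $h$ vanishes to order at least $\rho m$ at $z=-(1-\pi)/\pi$. The map $w=(z-1)/(z+1)$ sends this point to $1/\beta$, the point $z=\infty$ to $1$, and the exterior of the unit circle to $\operatorname{Re}w>0$.

Put $\alpha=N^{-1/3}/2$. By (3.4), we can choose $0<\lambda\le\kappa^{-1/2}$ with

$$2r\le U(\lambda)\le2r+\alpha^2\sqrt\kappa\le3\sqrt\kappa.$$

Let $\Omega$ be the extended $w$-plane with the segment $[-i/\lambda,i/\lambda]$ removed. For $-1\le t\le1$, let $\Gamma_t$ be the Green function of $\Omega$ with pole at $1/t$. The function $\log|h|-m\Gamma_1+\rho m\Gamma_\beta$ is subharmonic away from the two poles, bounded above near them, and at most zero on the segment. By the maximum principle,

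$$\log|h|\le m(\Gamma_1-\rho\Gamma_\beta).\tag{B.2}$$

Let $S(w)=(1+\lambda^2w^2)^{1/2}$ be the branch on $\Omega$ with $S\sim\lambda w$ at infinity. It is the principal branch when $\operatorname{Re}w>0$. The function $\zeta=\lambda w+S$ maps $\Omega$ onto $|\zeta|>1$. Hence $\Gamma_0=\log|\zeta|$ and, for $t\ne0$,

$$\Gamma_t=\log\left|\frac{\zeta\zeta_t-1}{\zeta-\zeta_t}\right|,\qquad\zeta_t=\zeta(1/t).$$

Using $\zeta'=\lambda\zeta/S$ and $1/\zeta=S-\lambda w$, we find that

$$\frac{\partial\Gamma_t}{\partial\operatorname{Re}w}=\operatorname{Re}\frac{t+\sqrt{t^2+\lambda^2}/S(w)}{1-t^2w^2}.$$

Consider the half disc $H=\{\operatorname{Re}w>0,\ |w|\le s\}$, where $s=\alpha\sqrt\kappa$. On $H$ we have

$$1/S=1+O(\alpha^2),\qquad(1-t^2w^2)^{-1}=1+O(\alpha^2\kappa).$$

Also $\sqrt{t^2+\lambda^2}\le\sqrt{2/\kappa}$. Therefore

$$\frac{\partial(\Gamma_1-\rho\Gamma_\beta)}{\partial\operatorname{Re}w}=1-\rho\beta+U(\lambda)\operatorname{Re}\frac1S+O(\alpha^2\sqrt\kappa)=2b+O(\alpha^2\sqrt\kappa).$$

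The corresponding derivative of $\log|z|$ is $\operatorname{Re}\{2/(1-w^2)\}$, which is $2+O(\alpha^2\kappa)$ and is at least one. Since $s\le1/\lambda$, both $\Gamma_1-\rho\Gamma_\beta$ and $\log|z|$ vanish on the diameter of $H$. Integrating horizontally from the diameter and using (B.2), we obtain

$$|h(z)|\le|z|^{k_0}\quad\text{on }H,\qquad k_0=\lceil m(b+C_1\alpha^2\sqrt\kappa)\rceil,$$

for an absolute constant $C_1>0$.

Now $\sum_k(k-k_0)_+g(k)$ is the coefficient of $1/z$ in the expansion of $h(z)z^{-k_0}(z-1)^{-2}$ at infinity. We compute it by Cauchy's theorem along the unit circle, with an outward detour around $z=1$ on the semicircle $|w|=s$. On this contour $|h(z)z^{-k_0}|\le1$, and $dz/(z-1)^2=dw/(2w^2)$. Thus

$$\Big|\sum_k(k-k_0)_+g(k)\Big|=O(1/s)=O(m^{1/2}N^{-1/6}).$$

Replacing $k_0$ by $mb$ changes the sum by at most $k_0-mb\le1+C_1m^{1/2}N^{-1/6}$. This proves (B.1). $\square$

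### C. Proof of Lemma 2

We have $\hat\gamma\le\gamma$, so $g=p_{\hat G}-p_G$ satisfies $\|g\|\le4\gamma$. Write $\psi=\psi_{\pi,\kappa}$, $\hat\psi=\psi_{\tilde\pi,\kappa(\hat\gamma)}$ and $t=\tilde\pi-\pi=\langle x,g\rangle$. Then

$$T_O(f)-\pi-\langle\psi,f-p_G\rangle=\langle\hat\psi-\psi,f-p_{\hat G}\rangle+\langle x-\psi,g\rangle.\tag{C.1}$$

The variance of $x$ under either mixture is at most $\delta^2+1/(4m)$. Centring $x$ at $(\pi+\tilde\pi)/2$ and applying the Cauchy–Schwarz inequality gives

$$t^2\le4\gamma\{2\delta^2+1/(2m)+t^2/2\}.$$

As $\gamma\le1/4$, it follows that $t^2\le4\delta^2+4\gamma/m$. In particular, $|t|\le2\Delta$.

*The first term in* (C.1). This is zero if $\hat\gamma=0$. Otherwise, since $dK/d\log(1/\gamma)=2/(1+\ell)\le2$, we have $0\le K(\hat\gamma)-K(\gamma)\le2\log(\gamma/\hat\gamma)$. By (3.5), the modulus of the term is at most

$$4\hat\gamma\big[|t|+\{2\log(\gamma/\hat\gamma)/m\}^{1/2}\big]\le12\gamma\Delta.$$

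*The second term in* (C.1). Both $G$ and $\hat G$ are supported within $2\delta+|t|$ of $\pi$, and

$$m(2\delta+|t|)^2\le24V,\qquad V=\max(m\delta^2,\gamma).$$

Write $g/p_\pi=\sum_jg_j\phi_j$ and put $A=48e/\sigma^2$. By (3.1) and the inequality $\binom mj\le(em/j)^j$,

$$g_j^2\le4\cdot2^{-j}(AV/j)^j,\qquad j\ge1.$$

We claim that

$$(AV/j)^j\le\gamma^2\quad\text{for}\quad j\ge j_0=A+K\left\{1+\frac{A(1+2\log A)}{1+\ell}\right\}.\tag{C.2}$$

If $V=\gamma$, this holds because $j\ge A\ge2$. If $V=m\delta^2=Ke^{-\ell}$, put $y=j/K$, so that the claim becomes $y(\ell+\log y-\log A)\ge\ell$. When $\ell<2\log A$ we have $y\ge A$, which is enough. When $\ell\ge2\log A$ we have $y\ge1+2\ell^{-1}\log A$, and then $y(\ell-\log A)\ge\ell$. This proves (C.2).

Let $N=\min(m,\lceil j_0\rceil)$, so that $0\le\sqrt{N/m}-\sqrt\kappa\le C\Delta$. Write $g=g'+g''$, where $g'=p_\pi\sum_{j\le N}g_j\phi_j$. By (C.2), $\sum_kg''(k)^2/p_\pi(k)\le4\gamma^2$. Hence $\|g''\|\le2\gamma$ and $\|g'\|\le6\gamma$.

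Since $\pi\in[a,b]$, we have $|x-\psi|\le|x-\pi|$, and the Cauchy–Schwarz inequality gives $|\langle x-\psi,g''\rangle|\le\gamma m^{-1/2}$. Finally, Lemma 1 and (3.5) give

$$|\langle x-\psi,g'\rangle|\le6\gamma\big\{C_0m^{-1/2}+2(\sqrt{N/m}-\sqrt\kappa)\big\}\le C\gamma\Delta.\qquad\square$$

### D. Proof of Lemma 3

We use a standard fact about moments. Given real numbers $y_0,\ldots,y_N$, there is a signed measure $\xi$ on $[-1,1]$ with

$$\int v^j\,d\xi(v)=y_j\quad(0\le j\le N),\qquad\|\xi\|\le5^N\max_j|y_j|.\tag{D.1}$$

Indeed, by Bernstein's inequality, a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^N$ on the unit disc. The moduli of its coefficients thus sum to at most $(N+1)(1+\sqrt2)^N\le5^N$, and (D.1) follows from the Hahn–Banach and Riesz theorems.

By symmetry, take $\pi\le1/2$. Put $K'=\kappa m=\min(K,m)$. The hypothesis implies that

$$K'\ge\eta^{-2},\qquad\delta\le\eta\sqrt\kappa,\qquad\ell\ge\eta^{-1}-1.$$

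Throughout, $\eta$ is taken sufficiently small in terms of $\pi$.

For each $D\in[K'/2,K')$, we will construct $\nu_\pm$ on $[\pi-\delta,\pi+\delta]$ such that $p_{\nu_\pm}$ are probability functions and

$$\begin{gathered}\|\nu_\pm\|\le A^{K'}(\kappa/\delta^2)^{D/2},\\ \mu(\nu_+)=b(\pi,D/m)+O(m^{-1/2}),\qquad\mu(\nu_-)=a(\pi,D/m)+O(m^{-1/2}).\end{gathered}\tag{D.2}$$

Here $A\ge1$ and the implied constants depend only on $\pi$.

The lemma follows on taking $D=K'\{1-2\ell^{-1}\log(8A)\}$. Since $\kappa/\delta^2\le e^\ell$, the norm bound becomes $8^{-K'}e^{K'\ell/2}\le1/(8\gamma)$. Also $\sqrt\kappa-\sqrt{D/m}\le C\Delta$, so (3.5) gives the required means.

*Step 1: polynomials with extreme means.* For an integer $0\le d\le\pi m$, put $J=\lceil\sqrt{d+1}\,\rceil$ and

$$F_\pm=J^{-1/2}\sum_{j=d-J+1}^d(\pm1)^j\phi_j.$$

Then $p_\pi F_\pm^2$ is a probability function. By (3.2), its mean is

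$$m\pi+\frac\beta J\sum_{j=d-J+1}^dj\ \pm\ \frac{2\sigma}J\sum_{j=d-J+2}^d\sqrt{j(m-j+1)}.$$

If $d\ge1$, each square root differs from $\sqrt{d(m-d)}$ by $O(Jm/\sqrt{dm})=O(\sqrt m)$, and $\sqrt{d(m-d)}/J\le\sqrt m$. The mean is therefore

$$m\pi+\beta d\pm2\sigma\sqrt{d(m-d)}+O(\sqrt m).\tag{D.3}$$

This also holds for $d=0$, and so for all $m\ge1$. Apart from the error term, the two values in (D.3) are $mb(\pi,2d/m)$ and $ma(\pi,2d/m)$.

*Step 2: conversion to signed mixtures.* To preserve positivity, we approximate $F=F_\pm$ first and square afterwards. Take

$$d=\lfloor\min(D/2,\pi m)\rfloor\ge1,\qquad N=\lfloor K'\rfloor\ge2d,\qquad\theta=\frac{\delta}{3\sigma\sqrt\kappa}\le\frac1{100e}.$$

By (3.1) and (D.1), there is a signed measure $\xi$ on $[\pi-\delta/3,\pi+\delta/3]$ such that $\tilde F=p_\xi/p_\pi$ has the same coefficients of $\phi_0,\ldots,\phi_N$ as $F$. The required moments of $3(u-\pi)/\delta$ vanish for $d<j\le N$. For $j\le d$ they are at most $\theta^{-j}$ in modulus, because $\binom mj\ge\kappa^{-j}$. We can thus take $\|\xi\|\le5^N\theta^{-d}$.

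For $j>N$ we have $\binom mj\le(e/\kappa)^j$ and $j>2d$. The $j$th coefficient of $\tilde F$ is then bounded in modulus by

$$e^{j/2}\theta^j\|\xi\|\le(25e\theta)^{j/2}\le2^{-j}.$$

Let $q=p_\pi\tilde F^2/Z_0$, where the normalizing constant $Z_0$ lies in $[1,1+4^{-N}]$. Compute $\sum_k(k-m\pi)q(k)$ from (3.2). There are no cross terms between $F$ and $\tilde F-F$, because $N\ge d+1$. The terms with $j>N$ contribute $O(\sqrt m)$, and normalization contributes $O(4^{-N}\sqrt{dm})=O(\sqrt m)$. The mean of $q$ is therefore still given by (D.3).

Next, direct multiplication gives

$$\frac{p_up_v}{p_\pi}=Z^mp_y,\qquad Z=1+\frac{(u-\pi)(v-\pi)}{\sigma^2},\qquad y=\frac{uv}{\pi Z}.$$

For $u$ and $v$ in the support of $\xi$, we have $y-\pi=(u-\pi)+(v-\pi)+O(\delta^2)$, so $|y-\pi|\le\delta$. Also $0<Z^m\le e^{K'/\sigma^2}$. Integrating against $\xi\times\xi$ shows that $q=p_\nu$ for a signed measure $\nu$ on $[\pi-\delta,\pi+\delta]$ with

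$$\|\nu\|\le e^{K'/\sigma^2}\,25^{K'}\theta^{-2d}\le(75e^{1/\sigma^2})^{K'}(\kappa/\delta^2)^{D/2}.$$

By (3.5), this establishes (D.2) when $D\le2\pi m$. It also provides $\nu_-$ when $D>2\pi m$, because $a(\pi,\cdot)$ vanishes on $[2\pi,1]$.

*Step 3: the upper end when $D>2\pi m$.* In this case $\beta>0$ and $\kappa>2\pi$. Put

$$m'=\lceil(m-D)/\beta\rceil\in[1,m],\qquad s=m-m',\qquad d=\lfloor\pi m'\rfloor.$$

Apply Step 1 with $m'$ trials, and shift the distribution associated with $F_+$ to the right by $s$. The result is the probability function

$$q(k)=p_\pi(k)\,\frac{k(k-1)\cdots(k-s+1)}{m(m-1)\cdots(m-s+1)\,\pi^s}\,F_+(k-s)^2.$$

Thus $q/p_\pi$ is a polynomial of degree at most $s+2d\le m-\beta m'\le D$. Since $b(\pi,2\pi)=1-\beta^2$, the mean of $q$ is

$$s+m'(1-\beta^2)+O(\sqrt m)=m-\beta(m-D)+O(\sqrt m)=mb(\pi,D/m)+O(\sqrt m).$$

As $p_\pi(k)\ge\pi^m$, the Krawtchouk coefficients of $q/p_\pi$ are at most $\pi^{-m/2}$ in modulus, and they vanish beyond degree $D$. We match all $m+1$ of them using (3.1) and (D.1). This gives $\nu_+$ on $[\pi-\delta,\pi+\delta]$ with $p_{\nu_+}=q$ and

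$$\|\nu_+\|\le5^m\pi^{-m/2}\delta^{-D}\le(5/\pi)^m(\kappa/\delta^2)^{D/2}.$$

Since $m\le K'/(2\pi)$, (D.2) follows. $\square$

### E. Proof of Theorem 2

For (ii), by Lemma 2 we need only bound $|\langle\psi,f-p_G\rangle|$, where $\psi=\psi_{\pi,\kappa}$. We have $|\psi-\pi|\le\min(R_1,|x-\pi|)$ and $\langle|x-\pi|,p_G\rangle\le\Delta$. In model 1, $f-p_G=\gamma(q-p_G)$, which gives the bound $\gamma(R_1+\Delta)$. In model 2, $f-p_G=\gamma(f-q)$ and $f\le2p_G$, which gives $\gamma(R_2+2\Delta)$. In model 3, the bound $\gamma R_3$ holds because $a\le\psi\le b$.

Parts (i) and (iii) are trivial when $\Delta>\eta\sqrt\kappa$, provided that $C\ge2/\eta$. Otherwise, take $\nu_\pm$ from Lemma 3 and put $q_\pm=p_{\nu_\pm}$. The measure $2\gamma(|\nu_+|+|\nu_-|)$ has mass at most $1/2$. Add its reflection about $\pi$, and place any remaining mass at $\pi$. This gives a distribution $G\in\mathcal G_\delta$ with mean $\pi$, for which

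$$G_\pm=(1-\gamma)G+\gamma\nu_\pm,\qquad\frac{G-\gamma\nu_\pm}{1-\gamma},\qquad G+\gamma(\nu_+-\nu_-)\tag{E.1}$$

all belong to $\mathcal G_\delta$. The corresponding mixtures are contaminations of $p_G$ in models 1, 2 and 3, respectively. A $\delta$-consistent $T$ must return the means of the distributions (E.1), which differ from $\pi$ by

$$\gamma|\mu(\nu_\pm)-\pi|,\qquad\frac{\gamma}{1-\gamma}|\mu(\nu_\pm)-\pi|,\qquad\gamma|\mu(\nu_+)-\mu(\nu_-)|.$$

Part (i) now follows from Lemma 3.

For (iii), observe that

$$f=\frac{p_{G_+}+\gamma q_-}{1+\gamma}=\frac{p_{G_-}+\gamma q_+}{1+\gamma}$$

is a gross error contamination, of level at most $\gamma$, of both $p_{G_+}$ and $p_{G_-}$. The means $\mu(G_\pm)$ lie within $\gamma$ of $\pi$ and are at least $\gamma(2r-C\Delta)$ apart. Whatever its value, $T(f)$ is at least half this distance from one of them. $\square$

### F. Proofs of the corollaries

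*Corollary 1.* If $K\ge1$, then $\Delta\le3\sqrt\kappa$, so the upper bound in (i) follows from Theorem 2. For the lower bound, choose $0<\eta'<1$ so that Theorem 2 gives $B^*\ge\sigma\gamma\sqrt\kappa/2$ whenever all three terms of $\Delta$ are at most $\eta'\sqrt\kappa$. Put $K_0=\eta'^{-2}$.

If the first term is larger than this, then $m<K_0$. For $\pi'=\pi+(1-\pi)\gamma/m$ we have $p_{\pi'}\ge(1-\gamma)p_\pi$, so $B^*\ge(1-\pi)\gamma/K_0$.

If the second or third term is larger, then $\delta=e^{-\ell/2}\sqrt{K/m}\ge\sqrt\kappa/C$. Contaminating $p_\pi$ by $p_u$, where $u\in[0,1]$ and $|u-\pi|=\delta$, shows that $B^*\ge\gamma\delta$. This proves (i).

In (ii), $K/m\to t$. In (iii), $K\sim2L/\log L=o(m)$, where $L=\log(1/\gamma)$, so $R_1\sim\sigma\sqrt{2K/m}$. In both cases (1.2) holds, and Theorem 2 gives the result. $\square$

*Corollary 2.* Let $\omega(\varepsilon)$ be the supremum of $|\mu(G)-\mu(G')|$ over admissible pairs whose normal mixtures are within $2\varepsilon$ in $L_1$. Two gross error neighbourhoods intersect exactly when their centres are within $2\gamma/(1-\gamma)$ in $L_1$. The minimax bias is therefore $\omega\{\gamma/(1-\gamma)\}/2$, attained by the midpoint of the range of means compatible with the contaminated distribution.

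Transfer mixing distributions to the binomial problem by the map $t\mapsto u=1/2+t/(2\sqrt m)$, and take $\pi=1/2$ and $\delta=M/(2\sqrt m)$. Let $Y$ be binomial$(m,u)$, and let $W$ be independent and uniform on $(-1/2,1/2)$. By the local limit theorem, the density of $2(Y+W-m/2)/\sqrt m$ converges in $L_1$ to that of $N(t,1)$, uniformly for bounded $t$. Thus $L_1$ distances between the binomial mixtures converge to those between the normal mixtures, uniformly over mixing distributions on a fixed bounded interval.

Here $K$ and $\ell$ do not depend on $m$. As $m\to\infty$,

$$2\sqrt m\,R_3\to2\sqrt{2K},\qquad2\sqrt m\,\Delta\to2+M+\frac{2\sqrt K}{1+\ell}.$$

The last expression is $o(\sqrt K)$ as the level of contamination tends to zero.

To bound $\omega(\varepsilon)$ above, translate a given pair so that $\mu(G)=0$. Apply Theorem 2(ii) with $i=3$ at a level $\varepsilon'>\varepsilon$, taking $f$ to be the binomial mixture corresponding to $G'$ and using the $\delta$-consistency of $T_O$. To bound $\omega(\varepsilon)$ below, use $G$ and the last distribution in (E.1) at a level $\varepsilon'<\varepsilon$. Both correspond to distributions on $[-M,M]$.

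Letting $m\to\infty$ and then $\varepsilon'\to\varepsilon$, we obtain $\omega(\varepsilon)\sim2\varepsilon\sqrt{2K(\varepsilon)}$ as $\varepsilon\to0$. Since $K(\varepsilon)\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, the result follows. $\square$
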